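# Tight Complexity of Proximal Average Methods without Momentum for Composite Seminorm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal average (PA) methods handle a composite regulariser by averaging the proximal operators of its components, at the price of a bias tied to the stepsize. With variance reduction and decreasing stepsizes, they are known to reach accuracy $\epsilon$ on $L$-smooth, $\mu$-strongly convex losses in $\mathcal O(1/\epsilon)$ steps. We study how far a better schedule can improve this for a fixed regulariser whose components are seminorms, not all equal. The governing quantity is the *dispersion*, the least variance with which a subgradient can be split among the components. If it is $\theta$-Hölder, one schedule, the same for all regularisers, needs $\mathcal O(\epsilon^{-(1-\theta/2)})$ steps. Conversely, if $L>\mu$ and some direction is unpenalized, the Hölder exponent determines the best rate of loss-independent schedules with few monotone stages and stepsizes at most $1/L$. For three standard models we prove matching lower bounds for arbitrary non-random stepsizes up to $1/\mu$, with any fixed averaging of iterates and any unbiased gradient estimator, but no momentum. The optimal number of steps is $\Theta(1/\epsilon)$ for the sparse plus low-rank penalty on $2\times2$ matrices, $\Theta(\epsilon^{-1/2})$ for graph-guided fused lasso, and $\Theta(\epsilon^{-(1-2^{-\ell})})$ for overlapping group lasso, where $\ell$ is a combinatorial parameter of the groups.

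## Introduction

Many structured learning problems take the form

$$\min_{x\in\mathbb R^d}F(x)=f(x)+r(x)=\frac1n\sum_{i=1}^nf_i(x)+\sum_{k=1}^Kw_kr_k(x),\tag{1}$$

where $w_k>0$ and $\sum_kw_k=1$. Typically each $r_k$ has a cheap proximal operator while $r$ does not. The proximal average (PA) technique (Bauschke et al. 2008; Yu 2013) uses the map

$$P_\gamma=\sum_kw_k\,\mathrm{prox}^\gamma_{r_k}$$

instead, which changes the objective by $\mathcal O(\gamma)$. Cheung and Lou (2017) combine it with variance reducing (VR) methods and a fixed stepsize of order $\epsilon$. Zhong and Kwok (2014) and Shen et al. (2017) let the stepsize decrease. Liu et al. (2019) bring these ideas together in APA-SVRG and APA-SAGA, and report a complexity of $\mathcal O(n\log\frac1\epsilon+m_0\frac1\epsilon)$ for initial inner loop length $m_0$.

It is natural to ask whether a better schedule would reduce the $1/\epsilon$ term. For smooth gradient descent, stepsizes alone give acceleration (Altschuler and Parrilo 2025), although its extent is limited (Ma and Chen 2026). Those analyses do not apply to PA, where the stepsize also changes the function being minimized. The oracle lower bound of Woodworth and Srebro (2016) for strongly convex Lipschitz sums covers all algorithms, but it has order $\epsilon^{-1/2}$ and needs a dimension that grows with $1/\epsilon$.

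On the side of upper bounds, continuation methods for smoothing (Zheng, Zhang, and Kwok 2016; Xu et al. 2016) also rest on an $\mathcal O(\gamma)$ bound for the bias. Bach (2020) improves on that bound by extrapolation, for polyhedral functions under nondegeneracy and higher smoothness assumptions.

In this paper, we answer the question for the PA methods of Definition 1 below, which include APA-SVRG and APA-SAGA. The components are assumed to be seminorms, not all equal.

- If the dispersion of the components is $\theta$-Hölder, then APA-SVRG with shortened final stages needs $\mathcal O(n\log\frac1\epsilon+\epsilon^{-(1-\theta/2)})$ gradient calculations (Theorem 1). No nondegeneracy is assumed.
- For every such regulariser, every PA method needs $\Omega(\epsilon^{-1/2})$ steps (Theorem 2).
- For loss-independent staged schedules, Theorem 1 has a converse when $L>\mu$ and $r$ vanishes on a line (Theorem 3).

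For the following models we obtain upper and lower bounds that match up to constant factors.

| Regulariser | Optimal number of steps among PA methods |
|---|---|
| $\ell_1$ norm plus trace norm on $2\times2$ matrices | $\Theta(\epsilon^{-1})$ |
| Overlapping group lasso with staircase length $\ell$ | $\Theta(\epsilon^{-(1-2^{-\ell})})$ |
| Graph-guided fused lasso, or any polyhedral components | $\Theta(\epsilon^{-1/2})$ |

Within this class, the $1/\epsilon$ term of Liu et al. (2019) therefore cannot be improved in general. It can be improved for both of their model regularisers, by exactly the amounts shown.

We first fix the setting, then prove the upper bound, the general lower bounds and the converse, and finally treat the three models.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_j$ for the coordinate vectors, $\mathrm{ri}$ for relative interior, and $\mathrm{prox}_g^\gamma(x)=\arg\min_y\{g(y)+\|y-x\|^2/(2\gamma)\}$. The minimizer of $F$ is $x^*$, and a random point $x$ is $\epsilon$-accurate if $\mathbb EF(x)-F^*\le\epsilon$. Initial points lie within a fixed distance $R>0$ of $x^*$. Constants in $\mathcal O,\Omega,\Theta$ may depend on $\mu,L,R$ and the regulariser, including its dimension. They do not depend on $n$, on $\epsilon$, or otherwise on the losses.

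## Background and Related Work

### Problem Formulation

Two assumptions hold throughout.

**Assumption 1.** *Every $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu>0$.*

**Assumption 2.** *Every $r_k$ is an $L_k$-Lipschitz seminorm, and the $r_k$ are not all equal.*

If the $r_k$ were all equal, $P_\gamma$ would be the exact proximal operator of $r$. Put $\bar L^2=\sum_kw_kL_k^2$.

Each $r_k$ is the support function of the compact, convex, symmetric set $C_k=\partial r_k(0)$. Hence $r$ is the support function of $C=\sum_kw_kC_k$, and $0\in\mathrm{ri}\,C$. The set $C_0=\bigcap_kC_k$ is a proper subset of $C$. Indeed, $C=C_0$ would give $r\le r_k$ for all $k$, and so $r=r_k$ for all $k$.

### Variance Reducing Stochastic Methods

**Definition 1 (PA method).** A PA method with $T$ steps is given by non-random stepsizes $\gamma_t\in(0,1/\mu]$ and non-random weights $\alpha_{ts}\ge0$ with $\sum_{s=0}^{t-1}\alpha_{ts}=1$. It computes

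$$y^t=\sum_{s=0}^{t-1}\alpha_{ts}x^s,\qquad x^t=P_{\gamma_t}(y^t-\gamma_tv^t),\tag{2}$$

and returns $y^{T+1}$. Here $v^t$ is any integrable estimator whose conditional mean given the past is $\nabla f(y^t)$.

This covers SGD, SVRG and SAGA estimators, minibatches, restarts from averaged iterates, and non-monotone stepsizes. It excludes momentum, extrapolation and primal-dual updates.

The hard instances in Theorem 2 and in the three models do not depend on the method. With exact gradients, those bounds therefore also hold for deterministic adaptive rules, since such a rule produces a fixed schedule on a given instance.

We use the following rescaling. A run on $f$, divided by $\lambda>0$, is a run on $f(\lambda\,\cdot)/\lambda$ with stepsizes $\gamma_t/\lambda$ and the same regulariser. So we may multiply $\mu$ and $L$ by a common factor.

### Proximal Average

Let $\Pi_k$ be the projection onto $C_k$, and let $G=\sum_kw_k\Pi_k$.

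**Definition 2 (Dispersion).** For $p\in C$, let

$$V(p)=\min\Big\{\tfrac12\sum_kw_k\|u_k-p\|^2:\ u_k\in C_k,\ \sum_kw_ku_k=p\Big\},$$

and let $V=+\infty$ outside $C$.

The next lemma specializes the conjugacy formula for the proximal average (Bauschke et al. 2008).

**Lemma 1.** *The function $V$ is convex and lower semicontinuous. It satisfies $0\le V\le\bar L^2/2$ on $C$ and vanishes exactly on $C_0$. Moreover,*

$$p=G(z)\iff z-p\in\partial V(p),\tag{3}$$

$$P_\gamma(y)=y-\gamma G(y/\gamma)=\mathrm{prox}^\gamma_{\hat r_\gamma}(y),\qquad \hat r_\gamma(x)=\max_{p\in C}\{\langle p,x\rangle-\gamma V(p)\}.\tag{4}$$

*Proof.* The first claims follow from the definition, by joint convexity and compactness. The function $V(p)+\frac12\|p\|^2$ is the minimum of $\frac12\sum_kw_k\|u_k\|^2$ over the same decompositions. Its conjugate is $\sum_kw_k\max_{u\in C_k}\{\langle z,u\rangle-\frac12\|u\|^2\}$, whose gradient is $G$. This proves (3), that is, $G=\mathrm{prox}^1_V$. Moreau's identity, applied to each $r_k$ and to $\hat r_\gamma$, gives (4). □

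Thus PA adds the penalty $\gamma V$ to the dual problem. Song, Shi, and Jiang (2026) give sharp bounds on the bias of such penalties, for exact minimizers under an assumed Hölderian error bound. Lemma 3 below involves a similar balance of powers. Our lower bounds concern whole trajectories, which need not stay near any penalized minimizer.

## Adaptive Proximal Average based SVRG with Short Final Stages

Algorithm 1 has two phases. The first is APA-SVRG with decay rate $1/2$, so the inner loops double in length. In the second, the stepsize keeps halving while the inner loops shrink. A final phase of this shape was used for the last iterate of SGD by Jain, Nagaraj, and Netrapalli (2019). The schedule depends only on $\mu$, $L$ and the budget $S$.

**Algorithm 1.** Input: $\tilde x_0$ and an integer $S\ge1$. For $s=1,\dots,2S$:

1. Set $\gamma_s=2^{-s}/(128L)$.
2. Set $m_s=\lceil64/(\mu\gamma_s)\rceil$ if $s\le S$, and $m_s=\lceil2^{-(s-S)/2}m_S\rceil$ otherwise.
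3. Set $x^0=\tilde x_{s-1}$ and compute $\nabla f(\tilde x_{s-1})$.
4. For $l=1,\dots,m_s$, draw $i$ uniformly and set
$$v^l=\nabla f_i(x^{l-1})-\nabla f_i(\tilde x_{s-1})+\nabla f(\tilde x_{s-1}),\qquad x^l=P_{\gamma_s}(x^{l-1}-\gamma_sv^l).$$
5. Set $\tilde x_s=\frac1{m_s}\sum_{l=1}^{m_s}x^l$.

For the analysis, let $p^*=-\nabla f(x^*)\in\partial r(x^*)$. Then $p^*\in C$ and $\langle p^*,x^*\rangle=r(x^*)$. For $\gamma\ge0$, define $\Phi_\gamma=\phi+h_\gamma$, where

$$\phi(x)=f(x)-f(x^*)+\langle p^*,x-x^*\rangle,\qquad h_\gamma(x)=\max_{p\in C}\big\{\langle p-p^*,x\rangle-\gamma\big(V(p)-V(p^*)\big)\big\}.$$

Both terms are nonnegative, and $\Phi_\gamma$ differs from $f+\hat r_\gamma$ by a constant. Also $h_0(x^*)=0$ and

$$F-F^*=\Phi_0\le\Phi_\gamma+\gamma\bar L^2/2.\tag{5}$$

The first lemma is the Prox-SVRG estimate of Xiao and Zhang (2014), with an arbitrary comparison point.

**Lemma 2.** *Consider a stage with stepsize $\gamma\le1/(8L)$, length $m$, input $\tilde x$ and output $\tilde x^+$. Conditionally on $\tilde x$, for every $y$,*

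$$(1-4L\gamma)\,\mathbb E\Phi_\gamma(\tilde x^+)\le\Phi_\gamma(y)+\frac{\|y-\tilde x\|^2}{2m\gamma}+8L\gamma\,\phi(\tilde x).\tag{6}$$

*Proof.* Let $\xi^l=v^l-\nabla f(x^{l-1})$. The optimality condition for the proximal step (4), with the convexity and smoothness of $f$, gives

$$\Phi_\gamma(x^l)-\Phi_\gamma(y)\le\frac{\|x^{l-1}-y\|^2-\|x^l-y\|^2}{2\gamma}-\frac{\|x^l-x^{l-1}\|^2}{4\gamma}-\langle\xi^l,x^l-y\rangle.$$

The last two terms sum to at most $\gamma\|\xi^l\|^2-\langle\xi^l,x^{l-1}-y\rangle$, and this inner product has mean zero. The standard inequality $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L\phi(x)$ gives

$$\mathbb E\|\xi^l\|^2\le4L\big(\mathbb E\phi(x^{l-1})+\phi(\tilde x)\big).$$

Average over $l$, use $\sum_{l=1}^m\phi(x^{l-1})\le\phi(\tilde x)+\sum_{l=1}^m\Phi_\gamma(x^l)$, and apply Jensen's inequality. □

Now suppose that, for some $\theta\in[0,1]$,

$$|V(p)-V(p')|\le H\|p-p'\|^\theta\qquad\text{for all distinct }p,p'\in C,\tag{7}$$

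and put $\beta=1-\theta/2$. The case $\theta=0$ always holds. The next lemma replaces the usual $\mathcal O(\gamma)$ cost of changing the stepsize by a smaller cost and a small displacement.

**Lemma 3.** *Under (7), for all $\gamma,\gamma'\ge0$, $\tau>0$ and $x$, there is a point $y$ with*

$$h_{\gamma'}(y)+\frac{\|y-x\|^2}{2\tau}\le h_\gamma(x)+\tau\Big(\frac{|\gamma-\gamma'|H}{\tau}\Big)^{1/\beta}.$$

*Proof.* By the minimax theorem, the minimum of the left side over $y$ equals

$$\max_{p\in C}\big\{\langle p-p^*,x\rangle-\gamma'\big(V(p)-V(p^*)\big)-\tfrac\tau2\|p-p^*\|^2\big\}.$$

With $D=|\gamma-\gamma'|H$, this is at most $h_\gamma(x)+\sup_{t>0}(Dt^\theta-\tau t^2/2)$. For $\theta=0$ the supremum is $D$. For $\theta>0$ the maximizer satisfies $t^{2-\theta}\le D/\tau$, so the supremum is at most $\tau(D/\tau)^{2/(2-\theta)}$. □

**Theorem 1.** *Under (7), Algorithm 1 makes $\mathcal O(2^SL/\mu)$ steps, and for an absolute constant $c$,*

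$$\mathbb EF(\tilde x_{2S})-F^*\le c\Big(\frac{(H2^{-S})^{1/\beta}}{L}+\frac{\bar L^2}{L}4^{-S}+LR^2\,8^{-S}\Big).$$

*Proof.* The step count is a sum of two geometric series. Let $A_0=\phi(\tilde x_0)\le LR^2/2$, and let $A_s=\mathbb E\Phi_{\gamma_s}(\tilde x_s)$ for $s\ge1$. Put $E_s=(2LH\gamma_s)^{1/\beta}/(2L)$.

Let $s\le S$. Lemma 3 with $x=x^*$, $\gamma=0$, $\gamma'=\gamma_s$ and $\tau=1/(2L)$ gives a point $y$ with

$$h_{\gamma_s}(y)+L\|y-x^*\|^2\le E_s.$$

We have $\phi(y)\le\frac L2\|y-x^*\|^2$, and by strong convexity

$$\frac{\|y-\tilde x_{s-1}\|^2}{2m_s\gamma_s}\le\frac\mu{64}\|y-x^*\|^2+\frac1{32}\phi(\tilde x_{s-1}).$$

Since $8L\gamma_s\le1/32$, inequality (6) gives $A_s\le2E_s+A_{s-1}/8$. As $E_{s-1}\le4E_s$, induction yields

$$A_S\le4E_S+8^{-S}A_0.\tag{8}$$

Next let $s=S+j$ with $j\ge1$, and set $\tau_j=2^{-3j/2}/(2L)$. Then $m_s\gamma_s\ge2\tau_j$ and $L/2\le1/(8\tau_j)$. Write $x=\tilde x_{s-1}$. Lemma 3 with $\gamma=\gamma_{s-1}$, $\gamma'=\gamma_s$ and $\tau=\tau_j$ gives a point $y$ with

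$$h_{\gamma_s}(y)+\frac{\|y-x\|^2}{2\tau_j}\le h_{\gamma_{s-1}}(x)+2^{-3j/2+j/(2\beta)}E_S\le h_{\gamma_{s-1}}(x)+2^{-j/2}E_S.$$

Smoothness, Young's inequality and $\|\nabla\phi\|^2\le2L\phi$ give

$$\phi(y)\le\phi(x)+2\tau_j\|\nabla\phi(x)\|^2+\Big(\frac1{8\tau_j}+\frac L2\Big)\|y-x\|^2\le(1+4L\tau_j)\phi(x)+\frac{\|y-x\|^2}{4\tau_j}.$$

Substituting both bounds into (6), we obtain

$$(1-4L\gamma_s)A_s\le(1+4L\tau_j+8L\gamma_s)A_{s-1}+2^{-j/2}E_S.$$

The sums of $L\tau_j$, $L\gamma_s$ and $2^{-j/2}$ are bounded by absolute constants. Hence $A_{2S}$ is at most an absolute constant times $A_S+E_S$. Combining this with (8) and (5) proves the theorem. □

Since $1/\beta\le2$, we may take $2^S=\Theta(\epsilon^{-\beta})$.

**Corollary 1.** *Under (7), Algorithm 1 is $\epsilon$-accurate after $\mathcal O(\epsilon^{-(1-\theta/2)})$ steps and $\mathcal O(n\log\frac1\epsilon+\epsilon^{-(1-\theta/2)})$ gradient calculations.*

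The proof also shows why the lower bounds must exclude momentum. After $m$ steps from $\tilde x$, the accelerated proximal gradient method has value at most $\Phi_\gamma(y)+2\|y-\tilde x\|^2/(\gamma m^2)$ for every $y$ (Tseng 2008). Running $\lceil2\sqrt{m_s}\rceil$ such steps in stage $s$ preserves (6), and reaches accuracy $\epsilon$ in $\mathcal O(\epsilon^{-\beta/2})$ full-gradient steps.

## Lower Bounds for Proximal Average Methods

### Arbitrary Stepsizes

We first express the output as an average over the steps, as in the duality between subgradient and conditional gradient methods (Bach 2015).

Suppose that all $\gamma_t\le1$, and put $\gamma_0=1$. Consider a random walk on the indices that starts at $T+1$ and moves from $t$ to $s<t$ with probability $\alpha_{ts}$. On arriving at $s$, it stops with probability $\gamma_s$. Define

- $\nu_t$, the probability of visiting $t$;
- $\pi_t=\gamma_t\nu_t$, the probability of stopping at $t$;
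- $\pi_{ts}\in[0,\pi_s]$, the probability of visiting $t$ and stopping at $s$.

These numbers depend only on the schedule. We write $\pi(J)=\sum_{t\in J}\pi_t$.

Suppose that $x^t=(1-\gamma_t)y^t+\gamma_tq^t$ for $t\ge1$, and put $q^0=x^0$. By induction, $x^t$ is the mean of $q$ at the stopping index of a walk that has just arrived at $t$. Hence

$$y^{T+1}=\sum_{s=0}^T\pi_sq^s,\qquad\nu_tx^t=\sum_{s=0}^t\pi_{ts}q^s.\tag{9}$$

**Definition 3.** A unit vector $a$ is a $(\delta,M)$-*certificate*, where $\delta,M>0$, if for all $z$,

$$r(a)-\langle a,G(z)\rangle\le\delta\quad\Longrightarrow\quad\langle a,z-G(z)\rangle\ge M.$$

To handle the noise we use an inequality of Burkholder (1979). If $\Delta_1,\dots,\Delta_T$ are real martingale differences and $c_1,\dots,c_T\in[-1,1]$ are constants, then

$$\delta\,\Pr\Big(\Big|\sum_sc_s\Delta_s\Big|\ge\delta\Big)\le2\,\mathbb E\Big|\sum_s\Delta_s\Big|.$$

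**Lemma 4.** *Let $a$ be a $(\delta,M)$-certificate with $\delta\le R$, and choose $b\in C$ with $\langle a,b\rangle=r(a)$. Let $f(x)=\frac12\|x-b\|^2$, so that $x^*=0$, and let $x^0=Ra$. Suppose that a PA method with all $\gamma_t\le1$ achieves $\mathbb E\|y^{T+1}\|\le\delta/16$. Then the set $J=\{t\ge1:\pi_t\le2\delta/M\}$ has $\pi(J)\ge7/8$. In particular,*

$$T\ge\frac{7M}{16\,\delta}.$$

*Proof.* Put $z^t=y^t/\gamma_t-v^t$, $p^t=G(z^t)$ and $\xi^t=v^t-\nabla f(y^t)$. By (4),

$$x^t=\gamma_t(z^t-p^t)=(1-\gamma_t)y^t+\gamma_t(b-p^t-\xi^t).$$

Let $N_0=R$ and $N_t=r(a)-\langle a,p^t\rangle\ge0$. Define $N=\sum_{t\ge0}\pi_tN_t$ and $Z=\sum_{t\ge1}\pi_t\langle a,\xi^t\rangle$. By (9), $\langle a,y^{T+1}\rangle=N-Z$. Since $\mathbb EZ=0$, we get $\mathbb EN\le\delta/16$, and then $\mathbb E|Z|\le\delta/8$.

Fix $t\ge1$ outside $J$. The second identity in (9) gives

$$\pi_t\langle a,z^t-p^t\rangle=\nu_t\langle a,x^t\rangle\le N+\Big|\sum_{s=1}^t\pi_{ts}\langle a,\xi^s\rangle\Big|.$$

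By Markov's inequality, $\Pr(N\ge\delta)\le1/16$. By Burkholder's inequality, the last term is at least $\delta$ with probability at most $1/4$. So with probability more than $1/2$ we have $\langle a,z^t-p^t\rangle<2\delta/\pi_t<M$, and the certificate then forces $N_t>\delta$.

Thus $\mathbb EN_t\ge\delta/2$ for every $t\notin J$, including $t=0$. It follows that $(1-\pi(J))\delta/2\le\mathbb EN\le\delta/16$. □

After rescaling to $\mu=1$, an $\epsilon$-accurate output satisfies $\mathbb E\|y^{T+1}-x^*\|\le\sqrt{2\epsilon}$. So certificates with $M=\Omega(\delta^{\theta-1})$, for all small $\delta$, imply

$$T=\Omega\big(\epsilon^{-(1-\theta/2)}\big).\tag{10}$$

This holds for every $n$, by taking all $f_i=f$. It also holds for the criterion $\mathbb E\|x-x^*\|^2\le\epsilon$.

**Theorem 2.** *For every regulariser satisfying Assumption 2, there are $a$ and $M>0$ such that $a$ is a $(\delta,M)$-certificate for all $\delta\le M$. Consequently, every PA method needs $\Omega(\epsilon^{-1/2})$ steps on one fixed quadratic loss.*

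*Proof.* Let $C'=\lambda C_0\subset\mathrm{ri}\,C$, where $0<\lambda<1$. Since $C\ne C_0$, we can take $\lambda$ so close to $1$ that

$$\Delta:=\max_{p\in C}\mathrm{dist}(p,C')>\max_{p\in C_0}\mathrm{dist}(p,C').$$

Let $b\in C$ attain $\Delta$, let $b'$ be its projection onto $C'$, and put $a=(b-b')/\Delta$. Then $r(a)\ge\langle a,b\rangle=\max_{p'\in C'}\langle a,p'\rangle+\Delta$.

Suppose that $p\in C$ satisfies $\langle a,p\rangle=r(a)$, and let $p'$ be its projection onto $C'$. Then $\langle a,p-p'\rangle\ge\Delta\ge\|p-p'\|$, so $p-p'=\Delta a$. Therefore

$$p\notin C_0\quad\text{and}\quad p-\Delta a\in C'.\tag{11}$$

If no $M$ works, there are points $z_i$, with $p_i=G(z_i)$, such that $\langle a,p_i\rangle\to r(a)$ and $\limsup_i\langle a,z_i-p_i\rangle\le0$. Along a subsequence, $p_i$ converges to some $p$ satisfying (11). By (3),

$$\Delta\langle a,z_i-p_i\rangle\ge V(p_i)-V(p_i-\Delta a).$$

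The points $p_i-\Delta a$ lie in the span of $C$ and converge to a point of $C'\subset\mathrm{ri}\,C$. Hence $V(p_i-\Delta a)\to0$. On the other hand, $\liminf_iV(p_i)\ge V(p)>0$, a contradiction. The step bound is (10) with $\theta=1$. □

### A Converse for Staged Stepsizes

Call a PA method $B$-*staged* if all $\gamma_t\le1/L$ and its steps split into at most $B$ intervals with the following property: whenever $t-1$ and $t$ lie in the same interval, $\gamma_t\le\gamma_{t-1}$ and $y^t=x^{t-1}$. APA-SVRG, APA-SAGA and Algorithm 1 are $\mathcal O(\log T)$-staged.

The next theorem assumes that $r$ vanishes on a line, as it does when the model has an unpenalized intercept. This direction lets a loss record the average error of the whole trajectory, which the final steps cannot erase.

**Theorem 3.** *Let $L>\mu$, let $r(u)=0$ for some unit vector $u$, and let $\beta\in[1/2,1)$. Suppose that for every small $\epsilon$ there is an $\epsilon^{-o(1)}$-staged method with $\mathcal O(\epsilon^{-\beta})$ steps which, run with exact gradients, is $\epsilon$-accurate for all losses satisfying Assumption 1 and all initial points within distance $R$ of $x^*$. Then (7) holds, with some $H$, for every $0\le\theta<2(1-\beta)$.*

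*Proof.* Rescale so that $L+\mu=2$. Then $\gamma_t\le1/L<1$, and the loss of Lemma 4 is admissible. For small $\delta$, take the method for $\epsilon=\mu\delta^2/512$. It has $T=\mathcal O(\delta^{-2\beta})$ steps and guarantees $\|y^{T+1}-x^*\|\le\delta/16$.

*Step 1: an interval of comparable stepsizes.* By Lemma 4 and Theorem 2, there is a set $J$ with $\pi(J)\ge7/8$ on which $\pi_t=\mathcal O(\delta)$. The steps with $\gamma_t<1/(2T)$ have total mass at most $1/2$. Split every stage according to the dyadic interval containing $\gamma_t$. By the pigeonhole principle, there are an interval $I$ inside one stage and a number $\gamma\ge1/(2T)$ such that $\gamma_t\in(\gamma/2,\gamma]$ on $I$ and

$$\pi(I\cap J)\ge\tau:=\frac1{3B(2+\log_2T)}=\delta^{o(1)}.$$

*Step 2: a loss that records the trajectory.* Let $\psi(x)=\langle u,x\rangle\|x\|$. Direct differentiation shows that $\nabla\psi$ is $3$-Lipschitz, that $\|\nabla\psi(x)\|\le2\|x\|$, and that $\langle u,\nabla\psi(x)\rangle\ge\|x\|$. Fix any $b\in C$, and take

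$$f(x)=\tfrac12\|x-b\|^2-c\,\psi(x),\qquad c=\frac{L-\mu}6<\frac13,\qquad x^0=0.$$

This loss satisfies Assumption 1, and $x^*=0$. With $p^t=G(y^t/\gamma_t-\nabla f(y^t))$, Lemma 1 gives

$$x^t=(1-\gamma_t)y^t+\gamma_t\big(b-p^t+c\nabla\psi(y^t)\big),\qquad x^t/\gamma_t\in\partial V(p^t).\tag{12}$$

The vector $u$ is orthogonal to $C$. Taking the inner product of (9) with $u$ therefore gives

$$\sum_{t\ge1}\pi_t\|y^t\|\le\delta':=\frac{\delta}{16c}.\tag{13}$$

The indices with $\|y^t\|>2\delta'/\tau$ thus have mass at most $\tau/2$. Let $\sigma$ be the first index of $I\cap J$ with $\|y^\sigma\|\le2\delta'/\tau$. For small $\delta$ we have $\pi_\sigma=\mathcal O(\delta)\le\tau/4$. Hence $I'=\{t\in I:t>\sigma\}$ has $\pi(I')\ge\tau/4$.

*Step 3: a point near $b$ where $V$ has a small subgradient.* For $\eta>0$, put $\hat p=\mathrm{prox}_V^\eta(b)$ and $\zeta=(b-\hat p)/\eta\in\partial V(\hat p)$. Fix $t\in I'$, so that $y^t=x^{t-1}$, and let $D=y^t-\gamma_{t-1}\zeta$. Rearranging (12) at step $t-1$ gives

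$$(1+\eta)D=(y^{t-1}-\gamma_{t-1}\zeta)+\gamma_{t-1}\big(c\nabla\psi(y^{t-1})-y^{t-1}\big)+\eta y^t-\gamma_{t-1}(p^{t-1}-\hat p).$$

Monotonicity of $\partial V$ gives $\langle D,p^{t-1}-\hat p\rangle\ge0$. Taking the inner product with $D$, we obtain

$$(1+\eta)\|D\|\le\|y^{t-1}-\gamma_{t-1}\zeta\|+2\gamma_{t-1}\|y^{t-1}\|+\eta\|y^t\|.$$

Define $U_t=\|y^t-\gamma_t\zeta\|+\gamma_t\|\zeta\|$. Because $\gamma_t\le\gamma_{t-1}$, we have $U_t\le\|D\|+\gamma_{t-1}\|\zeta\|$ and $\|D\|\ge\gamma_t\|\zeta\|-\|y^t\|$. Therefore

$$\eta\gamma_t\|\zeta\|\le U_{t-1}-U_t+2\eta\|y^t\|+2\gamma_{t-1}\|y^{t-1}\|.\tag{14}$$

A walk that visits $t\in I'$ and does not stop there moves to $t-1$. So $\nu_{t-1}\ge(1-\gamma_t)\nu_t$, and with $c_0=L/(L-1)$,

$$\nu_t-\nu_{t-1}\le\gamma_{t-1}\nu_t\le c_0\pi_{t-1}.$$

On $I$ we have $0\le U_t\le\|y^t\|+2\gamma\|\zeta\|$. Summation by parts and (13) give

$$\sum_{t\in I'}\nu_t(U_{t-1}-U_t)\le U_\sigma+c_0\sum_{t\in I'}\pi_tU_t=\mathcal O\big(\gamma\|\zeta\|+\delta/\tau\big).$$

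Multiply (14) by $\nu_t$ and sum over $I'$. Using $\nu_t\le2\pi_t/\gamma$ and (13) again, we get

$$\eta\tau\|\zeta\|\le c_1\big(\gamma\|\zeta\|+\delta/\tau+\eta\delta/\gamma\big),$$

where $c_1$ depends only on $L/\mu$. The choice $\eta=2c_1\gamma/\tau$ gives $\gamma\|\zeta\|=\mathcal O(\delta/\tau)$. Hence, uniformly in $b\in C$,

$$\|b-\hat p\|=\mathcal O(\delta/\tau^2),\qquad\|\zeta\|=\mathcal O(T\delta/\tau).\tag{15}$$

*Step 4: summation over scales.* We finish with the telescoping argument of Bernstein's inverse theorem in approximation theory (DeVore and Lorentz 1993). Fix $\omega\in(0,1-\beta)$, and set

$$\rho_i=2^{-i(1-\omega)},\qquad M_i=2^{i(2\beta-1+\omega)},\qquad\theta=\frac{2-2\beta-2\omega}{1-\omega},$$

so that $\rho_iM_i=\rho_i^\theta$. Apply (15) with $\delta=2^{-i}$. For all large $i$ and all $b\in C$, there is a point $p_i(b)$ within $\rho_i$ of $b$ at which $V$ has a subgradient of norm at most $M_i$.

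The subgradient inequality gives $V(p_i(b))\le V(b)+\rho_iM_i$. With lower semicontinuity, this shows that $V(p_i(b))\to V(b)$. It also gives $|V(p_{i+1}(b))-V(p_i(b))|\le2\rho_iM_{i+1}$. Summing these bounds yields $|V(b)-V(p_i(b))|=\mathcal O(\rho_i^\theta)$.

If $\rho_{i+1}<\|b-b'\|\le\rho_i$, then $|V(p_i(b))-V(p_i(b'))|\le3\rho_iM_i$. Therefore $|V(b)-V(b')|=\mathcal O(\|b-b'\|^\theta)$. Larger distances are covered by the boundedness of $V$. Finally, $\theta\to2(1-\beta)$ as $\omega\to0$. □

Together with Corollary 1, this identifies the optimal exponent.

**Corollary 2.** *Let $L>\mu$, let $r$ vanish on a line, and let $\theta^*$ be the supremum of the $\theta\in[0,1]$ for which (7) holds. Among $\epsilon^{-o(1)}$-staged methods with loss-independent schedules, the infimum of the $\beta$ for which $\mathcal O(\epsilon^{-\beta})$ steps suffice is $1-\theta^*/2$.*

## Three Model Regularisers

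The lower bounds in this section hold for all PA methods and need none of the extra hypotheses of Theorem 3. We build certificates from the identity

$$r(a)-\langle a,G(z)\rangle=\sum_kw_k\big(r_k(a)-\langle a,\Pi_kz\rangle\big),\tag{16}$$

in which every term is nonnegative. Our vectors satisfy $1\le\|a\|\le2$, so normalizing them changes $\delta$ and $M$ by a factor of at most two. Since $G$ is bounded, a diverging lower bound on $\langle a,z\rangle$ gives one of the same order on $\langle a,z-G(z)\rangle$.

### Sparse Plus Low-Rank Penalty

The sum of the trace norm $\|\cdot\|_*$ and the entrywise $\ell_1$ norm is a standard matrix regulariser (Richard, Savalle, and Vayatis 2012).

**Theorem 4.** *Let $r_1=\|\cdot\|_*$ and $r_2=\|\cdot\|_1$ on $2\times2$ matrices, with $w_1=w_2=1/2$. The optimal number of steps among PA methods is $\Theta(1/\epsilon)$.*

*Proof.* The upper bound is Corollary 1 with $\theta=0$. For the lower bound, let $\delta$ be small, put $\lambda=4\delta$, and define

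$$v=\big(\sqrt{2\lambda},\sqrt{1-2\lambda}\big)^\top,\qquad v_\perp=\big(\sqrt{1-2\lambda},-\sqrt{2\lambda}\big)^\top,\qquad a=vv^\top-\lambda v_\perp v_\perp^\top.$$

All entries of $a$ are at least $\lambda$, and $a_{22}\ge1/2$.

For a matrix $Z$, the projection $U=\Pi_1Z$ clips the singular values at $1$, and $W=\Pi_2Z$ clips the entries to $[-1,1]$. Suppose that (16) is at most $\delta$ at $Z$. This means

$$(1-v^\top Uv)+\lambda(1+v_\perp^\top Uv_\perp)+\sum_{i,j}a_{ij}(1-W_{ij})\le\lambda/2.$$

Every term is nonnegative. Hence all $Z_{ij}\ge1/2$, while $v^\top Uv\ge1-2\delta$ and $s:=v_\perp^\top Uv_\perp\le-1/2$.

Since $U$ has operator norm at most $1$, its off-diagonal entries in the basis $(v_\perp,v)$ are $\mathcal O(\sqrt\delta)$. This basis is within $\mathcal O(\sqrt\delta)$ of the standard one, so

$$U=\mathrm{diag}(s,1)+\mathcal O(\sqrt\delta).\tag{17}$$

In particular, $\det U<0$. A singular value decomposition $Z=Q_1\mathrm{diag}(\sigma_1,\sigma_2)Q_2^\top$ therefore has $\sigma_1,\sigma_2>0$ and $\det(Q_1Q_2^\top)=-1$. So $\det Z<0$. Write

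$$Z=\tfrac{\sigma_1+\sigma_2}2\,Q_1Q_2^\top+\tfrac{\sigma_1-\sigma_2}2\,Q_1\mathrm{diag}(1,-1)Q_2^\top.$$

The same formula holds for $U$ with the clipped singular values. The matrix $Q_1\mathrm{diag}(1,-1)Q_2^\top$ is a rotation, and the linear map $X\mapsto(X_{22}-X_{11},\,X_{12}+X_{21})$ vanishes on rotations. Its values at $Z$ and $U$ are thus positive multiples of each other. By (17),

$$Z_{12}+Z_{21}\le\mathcal O(\sqrt\delta)\,(Z_{22}-Z_{11})\le\mathcal O(\sqrt\delta)\,Z_{22}.$$

Consequently,

$$\tfrac12Z_{22}\le Z_{11}Z_{22}<Z_{12}Z_{21}\le\mathcal O(\delta)\,Z_{22}^2.$$

Hence $\langle a,Z\rangle\ge Z_{22}/2=\Omega(1/\delta)$, and (10) applies with $\theta=0$. □

### Overlapping Group Lasso

Let $r_k(x)=L_k\|x_{g_k}\|$, where $L_k>0$ and the groups $g_k$ are nonempty. Here $x_g$ is $x$ with the coordinates outside $g$ set to zero.

**Definition 4.** A *staircase* of length $m$ consists of groups $g_{k_1},\dots,g_{k_m}$ and coordinates $j_1,\dots,j_m$ such that

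- $j_i\in g_{k_i}$ for all $i$;
- $j_{i+1}\in g_{k_i}$ for $i<m$;
- $j_i\notin g_{k_{i'}}$ whenever $i'>i$.

The *staircase length* $\ell\le K$ is the largest such $m$.

**Theorem 5.** *For every overlapping group lasso regulariser satisfying Assumption 2, condition (7) holds with $\theta=2^{1-\ell}$, and the optimal number of steps among PA methods is $\Theta(\epsilon^{-(1-2^{-\ell})})$.*

Exponents of the form $2^{-m}$, produced by chains of square roots, are familiar from error bounds for singular convex systems (Wang and Pang 1994; Sturm 2000; Yi, Li, and Pong 2026). Those bounds concern one system at a time. Condition (7) needs a constant that is uniform over $C$, so we give a direct argument.

*Proof of the upper bound.* Let $\Lambda=\max_kL_k$ and $\theta=2^{1-\ell}$. Take distinct $p,p'\in C$ and put $\rho=\|p'-p\|/(2\Lambda)\le1$. We first show that

$$\langle\zeta,p'-p\rangle\le5d\Lambda^2\rho^\theta\qquad\text{for all }\zeta\in\partial V(p).\tag{18}$$

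Put $z=p+\zeta$, so that $p=G(z)$ by (3), and let $\eta=\Lambda\rho^\theta$. We mark groups one at a time. First mark all groups with $\|z_{g_k}\|\le L_k$, and call them *seeds*. Then, as long as possible, mark an unmarked group $g$ that contains a coordinate $j$ of a marked group with $z_j^2\ge\eta\|z_g\|$. Call $j$ the *witness* of $g$. Let $A$ be the union of the marked groups.

Take $j_1\in A$, and let $g_{k_1}$ be the earliest marked group containing it. If this group is not a seed, let $j_2$ be its witness and repeat. The marking times strictly decrease, so the process ends at a seed $g_{k_m}$. No group marked before $g_{k_i}$ contains $j_i$. The sequence is therefore a staircase, and $m\le\ell$.

We have $|z_{j_m}|\le\Lambda$, and $|z_{j_i}|\le\|z_{g_{k_i}}\|\le z_{j_{i+1}}^2/\eta$ for $i<m$. Hence

$$|z_{j_1}|\le\eta(\Lambda/\eta)^{2^{m-1}}\le\Lambda\rho^{\theta-1}.$$

Since $j_1\in A$ was arbitrary, $\langle z_A,p'-p\rangle\le2\sqrt d\,\Lambda^2\rho^\theta$.

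Now let $z'=z-z_A$, and write $p'=\sum_kw_ku'_k$ with $u'_k\in C_k$. For a marked group, $\langle z',u'_k-\Pi_kz\rangle=0$. For an unmarked group $g=g_k$, we have $\Pi_kz=L_kz_g/\|z_g\|$, so

$$\langle z',u'_k-\Pi_kz\rangle\le L_k\Big(\|z'_g\|-\frac{\|z'_g\|^2}{\|z_g\|}\Big)\le L_k\frac{\|z_{g\cap A}\|^2}{2\|z_g\|}\le\frac{\Lambda d\eta}2.$$

The middle inequality uses $2\|z'_g\|\|z_g\|\le\|z'_g\|^2+\|z_g\|^2$, and the last holds because $g$ has no witness. Adding these bounds and $-\langle p,p'-p\rangle\le2\Lambda^2\rho$ proves (18).

Let $p\in\mathrm{ri}\,C$ and $p_t=p+t(p'-p)$. The function $t\mapsto V(p_t)$ is convex and continuous on $[0,1]$, and $\partial V(p_t)\ne\emptyset$ for $t<1$. Applying (18) to $p_t$ and $p'$ bounds its derivative by $5d\Lambda^2\rho^\theta(1-t)^{\theta-1}$. Integration gives

$$V(p')-V(p)\le\frac{5d\Lambda^2}{\theta}\,\rho^\theta.$$

For general $p\in C$, apply this to $\lambda p$, use $V(\lambda p)\le V(p)$, and let $\lambda\uparrow1$. Exchanging $p$ and $p'$ proves (7), and Corollary 1 gives the upper bound. □

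*Proof of the lower bound.* For $\ell=1$ this is Theorem 2. Let $\ell\ge2$, and relabel so that a longest staircase has groups $g_1,\dots,g_\ell$ and coordinates $1,\dots,\ell$. For small $\delta$, put

$$a=\sum_{i=1}^\ell a_ie_i,\qquad a_i=\delta^{1-2^{1-i}},\qquad\rho_i=\sqrt{\delta/a_i}=\delta^{2^{-i}}.$$

Then $a_{i+1}/a_i=\rho_i$ for $i<\ell$. The group $g_i$ contains $i$ and no smaller coordinate, so the unit vector $\hat a^i=a_{g_i}/\|a_{g_i}\|$ equals $e_i+\mathcal O(\rho_i)$.

Suppose that (16) is at most $\delta$ at $z$, and let $u^i=\Pi_iz/L_i$. Then $\|u^i\|\le1$ and

$$\|u^i-\hat a^i\|^2\le2\big(1-\langle\hat a^i,u^i\rangle\big)\le\frac{2\delta}{w_iL_ia_i}.$$

Thus $u^i=e_i+\mathcal O(\rho_i)$. The vector $\Pi_iz$ is $z_{g_i}$ times a factor in $(0,1]$. It follows that $z_i\ge L_i/2$ for all $i\le\ell$, and that $z_{i+1}=\mathcal O(\rho_i)\,z_i$ for $i<\ell$. Therefore

$$\langle a,z\rangle\ge z_1=\Omega\Big(\prod_{i<\ell}\rho_i^{-1}\Big)=\Omega(\delta^{\theta-1}),$$

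and (10) completes the proof. □

The experiments of Liu et al. (2019) use the groups $g_k=\{90(k-1)+1,\dots,90k+10\}$. The first coordinates of these groups form a staircase, so $\ell=K$. For their smallest case, $K=5$, the worst-case number of steps is $\Theta(\epsilon^{-31/32})$.

### Graph-Guided Fused Lasso

Here each $r_k$ is a multiple of $|x_i-x_j|$ for an edge $\{i,j\}$, so each $C_k$ is a segment.

**Theorem 6.** *If Assumption 2 holds and every $C_k$ is a polytope, the optimal number of steps among PA methods is $\Theta(\epsilon^{-1/2})$.*

*Proof.* The decompositions in Definition 2 are the solutions of a linear system in which $p$ appears only on the right-hand side. By Hoffman (1952), the distance to the solution set of a consistent system of linear inequalities is at most a constant times the residual, with a constant depending only on the matrix.

An optimal decomposition of $p$ is therefore within $\mathcal O(\|p-p'\|)$ of a decomposition of any $p'\in C$. So $V$ is Lipschitz on $C$, and Corollary 1 applies with $\theta=1$. The lower bound is Theorem 2. □

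## Conclusion

For seminorm components, the gain available from the stepsize schedule of a PA method is governed by the regularity of the dispersion. A single schedule attains the optimal order of steps among PA methods for all three models, with exponents ranging from $1/2$ to $1$. Under the hypotheses of Corollary 2, it also attains the optimal exponent among staged schedules for every such regulariser.

The bounds are worst-case in the loss, and their constants depend on the regulariser. We have not addressed the optimality of the $n\log\frac1\epsilon$ term. We also leave open whether rapidly oscillating stepsizes can beat the exponent of Corollary 2 for some regulariser outside the three models.

## References

Altschuler, J. M., and Parrilo, P. A. 2025. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *Journal of the ACM* 72(2).

Bach, F. 2015. Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization* 25(1):115–129.

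Bach, F. 2020. On the effectiveness of Richardson extrapolation in machine learning. arXiv:2002.02835.

Bauschke, H. H.; Goebel, R.; Lucet, Y.; and Wang, X. 2008. The proximal average: Basic theory. *SIAM Journal on Optimization* 19(2):766–785.

Burkholder, D. L. 1979. A sharp inequality for martingale transforms. *Annals of Probability* 7(5):858–863.

Cheung, Y.-m., and Lou, J. 2017. Proximal average approximated incremental gradient descent for composite penalty regularized empirical risk minimization. *Machine Learning* 106(4):595–622.

DeVore, R. A., and Lorentz, G. G. 1993. *Constructive Approximation*. Springer.

Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards* 49(4):263–265.

Jain, P.; Nagaraj, D.; and Netrapalli, P. 2019. Making the last iterate of SGD information theoretically optimal. In *Conference on Learning Theory*.

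Liu, J.; Xu, L.; Guo, J.; and Sheng, X. 2019. Adaptive proximal average based variance reducing stochastic methods for optimization with composite regularization. In *AAAI*.

Ma, J., and Chen, Y. 2026. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418.

Richard, E.; Savalle, P.-A.; and Vayatis, N. 2012. Estimation of simultaneously sparse and low rank matrices. In *International Conference on Machine Learning*.

Shen, L.; Liu, W.; Huang, J.; Jiang, Y.-G.; and Ma, S. 2017. Adaptive proximal average approximation for composite convex minimization. In *AAAI*.

Song, W.; Shi, X.; and Jiang, R. 2026. Sharp regularization bounds for simple bilevel optimization: A value function approach. arXiv:2612.28016.

Sturm, J. F. 2000. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization* 10(4):1228–1248.

Tseng, P. 2008. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, University of Washington.

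Wang, T., and Pang, J.-S. 1994. Global error bounds for convex quadratic inequality systems. *Optimization* 31(1):1–12.

Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*.

Xiao, L., and Zhang, T. 2014. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization* 24(4):2057–2075.

Xu, Y.; Yan, Y.; Lin, Q.; and Yang, T. 2016. Homotopy smoothing for non-smooth problems with lower complexity than $O(1/\epsilon)$. arXiv:1607.03815.

Yi, M.; Li, G.; and Pong, T. K. 2026. Error bound for convex inequality systems via error-bound residual functions. arXiv:2612.36997.

Yu, Y.-L. 2013. Better approximation and faster algorithm using the proximal average. In *Advances in Neural Information Processing Systems*.

Zheng, S.; Zhang, R.; and Kwok, J. T. 2016. Fast nonsmooth regularized risk minimization with continuation. arXiv:1602.07844.

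Zhong, W., and Kwok, J. 2014. Accelerated stochastic gradient method for composite regularization. In *Artificial Intelligence and Statistics*.
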